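# Sums Commute with Nested Intersections for Causal Time-Invariant Linear Systems under Convex Constraints without Asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a causal, time-invariant linear operator on sequences indexed by one or several discrete time variables. Its output at each time must lie in the sum of a fixed closed convex set $C$ and a compact set which may vary with time. The decisions need not be bounded, and the memory may be infinite. We show that, if $C$ has no asymptotes, then summation with the range of the operator commutes with the intersection of the nested finite horizon constraint sets. Thus, constraints which can be met over every finite horizon can be met forever. This remains true for integer and mixed-integer decisions if the operator has integer coefficients and $C$ is rational at infinity. Sets defined by finitely many rational convex polynomial inequalities satisfy both conditions on $C$. Conversely, every $C$ with an asymptote yields a counterexample once compact side constraints are added. For linear inequalities in real decisions and one time variable, with coefficients of at most exponential growth, we also obtain the result in sufficiently discounted Hilbert spaces.

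Under the same hypotheses on the constraints, positive semi-definite tracking problems with a time-invariant output and finite value have optimal solutions. The optimal tracking errors of their truncations approach the set of optimal errors in norm. It also follows that an integer linear constraint loop with rational coefficients, having arbitrarily long runs from a state, has an infinite run from that state.

## 1 Introduction and Problem Formulation

Suppose $T=\mathbb N^d$ is ordered coordinatewise, where $0\in\mathbb N$, and write $|t|=t_1+\dots+t_d$. Ordinary discrete time is the case $d=1$. Let

$$X=(\mathbb R^p\times\mathbb Z^q)^T,\qquad Y=(\mathbb R^m)^T,\qquad n=p+q,$$

with the topology of coordinatewise convergence. For a sequence $y$, let $\pi_jy$ agree with $y$ for $|t|\le j$ and vanish elsewhere. Given $m\times n$ matrices $A_t$, define the *causal, time-invariant* operator $A:X\to Y$ by

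$$(Ax)_t=\sum_{s\le t}A_{t-s}x_s,$$

and let $K=A(X)$. No decay is required of the $A_t$. Hence, $A$ may be the input-output map of a linear system with an infinite dimensional state space.

Next, let $C\subseteq\mathbb R^m$ be non-empty, closed and convex. For each $t$, let $B_t\subseteq\mathbb R^m$ be non-empty and compact, but not necessarily convex. The $B_t$ carry the time-dependent data, such as demands, bounds, discrete choices and the effect of a given initial state. Put

$$N_j=\{y\in Y: y_t\in C+B_t \text{ for } |t|\le j\},\qquad N=\cap_{j}N_j,$$

$$F_j=\{x\in X: Ax\in N_j\},\qquad F=\cap_jF_j .$$

Our problem is to determine when

$$K+\cap_jN_j\;=\;\cap_j(K+N_j).\tag{1}$$

Since $K=-K$, we have $b\in K+N$ exactly when $Ax+b\in N$ has a solution. Therefore, (1) says that this system is solvable, for any $b$, as soon as all its finite horizon truncations are. The difficulty is that solutions of the truncations may escape to infinity as the horizon grows.

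The answer involves the following notions. An *asymptote* of $C$ is an affine subspace which is disjoint from $C$, but at distance zero from it [11]. Thus, $C$ has no asymptotes if and only if $C+E$ is closed for every subspace $E$ of $\mathbb R^m$. Let $\operatorname{rec}S$ denote the recession cone of a convex set $S$. Call a subspace or a cone *rational* if it is generated by finitely many rational vectors. We say that $C$ is *rational at infinity* if $\operatorname{rec}(C+E)$ is a rational cone for every rational subspace $E$.

Both properties pass from $C$ to $C\times\{0\}$. Indeed, $(C\times\{0\})+E$ is the direct sum of $(C+E_0)\times\{0\}$ and a complement of $E_0\times\{0\}$ in $E$, where $E_0=\{y:(y,0)\in E\}$.

The following result supplies the main examples. It is essentially known [2, 3], and we prove it in the form we need.

**Theorem 1.1** *Suppose $C=\{y: f_i(y)\le 0,\ i=1,\dots,r\}$, where the $f_i$ are convex polynomials. Then $C$ has no asymptotes. If the $f_i$ have rational coefficients, then $C$ is also rational at infinity.*

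**Proof** Let $U_i$ be the subspace of those $w$ for which the polynomial $\langle\nabla f_i,w\rangle$ is a constant $a_i(w)$. A convex polynomial in one variable which is bounded above on a half-line is affine. A finite convex function which is affine on a line is affine, with the same slope, on all parallel lines (Theorem 8.8 of [13]). Hence,

$$\operatorname{rec}C=\{w\in\cap_iU_i: a_i(w)\le0,\ \forall i\},$$

and this cone is rational if the $f_i$ are.

Fix $E$ and use induction on $r$. Suppose some $w\in E\cap\operatorname{rec}C$ has $a_i(w)<0$. Then deleting the $i$-th inequality does not change $C+E$, because adding a large multiple of $w$ restores it and preserves the others. If there is no such $w$, then $E\cap\operatorname{rec}C$ lies in the lineality space of $C$. By Corollary 9.1.1 of [13], $C+E$ is then closed, with recession cone $\operatorname{rec}C+E$. QED

Except in Theorem 2.9 and Example 2.10, we make the following assumptions.

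• **(A1)** $C$ has no asymptotes.

• **(A2)** If $q>0$, then $C$ is rational at infinity and each $A_t$ is an integer matrix.

Rational matrices $A_t$ with a common denominator reduce to (A2) by scaling.

In [15], Schochetman, Smith and Tsui studied (1) for closed subspaces of a Hilbert space, in order to approximate positive semi-definite quadratic programs by truncations. They showed that it can fail, and that it holds if the angles between $K$ and the $N_j$ stay away from zero. For finitely many variables, closedness and intersection theorems for unbounded sets are well developed [2, 3, 6, 11, 12]. Over an infinite horizon, the usual hypothesis is compactness of the decision sets or coercivity of the costs [5, 10, 14].

For linear equations, (1) is classical. It follows from a theorem of Toeplitz [16] for real variables, and from Krull's intersection theorem for integer variables. Our result may be viewed as Krull's theorem with convex side conditions. For example, suppose a linear system over $\mathbb Z[[z_1,\dots,z_d]]$ has a solution with *non-negative* coefficients modulo every power of the ideal $(z_1,\dots,z_d)$. We show that it then has an exact solution with non-negative coefficients.

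In section 2, we prove our first main result, Theorem 2.7: under (A1) and (A2), $K+N$ is closed and (1) holds. No boundedness, interior point or angle condition is needed. The proof splits each constraint into a part which is automatically bounded and a part which can be corrected at will. Over a finite horizon, this is a form of facial reduction [7]. The key point is that time invariance allows the corrections to be postponed, so that infinitely many of them can be added together.

Our second main result, Theorem 2.9, shows that (A1) is the exact condition on $C$ when compact side constraints are allowed. We end section 2 with a Hilbert space version (Theorem 2.11) for real linear inequalities in one time variable, under growth and discounting assumptions.

In section 3, we apply Theorem 2.7 to positive semi-definite mixed-integer tracking problems (Theorem 3.1) and to constraint loops (Corollary 3.3). In contrast to [15], our operators are time-invariant, and decisions are required to be square-summable only in Theorem 2.11.

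## 2 Main Results

We identify a sequence $y$ with the power series $\sum_t y_tz^t$, where $z=(z_1,\dots,z_d)$. Multiplication by $z^k$ is then a delay by $k$. Let

$$\Lambda=\mathbb R[[z]]\ \text{ if } q=0,\qquad \Lambda=\mathbb Z[[z]]\ \text{ if } q>0.$$

Thus, $A$ is a matrix over $\Lambda$, and $\Lambda^n\subseteq X$.

Both rings are Noetherian. In each, the ideal $\mathfrak p=(z_1,\dots,z_d)$ lies in the Jacobson radical, and $\mathfrak p^{j+1}$ is the kernel of $\pi_j$. Consequently, the following hold for a submodule $M'$ of a finitely generated module $M$ over either ring (Chapter 10 of [1]).

*Krull's theorem:* $\cap_j(M'+\mathfrak p^jM)=M'$.

*The Artin–Rees lemma:* there exists $c\ge0$ such that $M'\cap\mathfrak p^{j+c}M\subseteq\mathfrak p^jM'$, $\forall j$.

We also use *Dickson's lemma* [8]: every subset of $\mathbb N^d$ has finitely many minimal elements.

**Lemma 2.1** *$K$ is closed in $Y$.*

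**Proof** Let $y$ be in the closure of $K$. Let $A'$ consist of the first $p$ columns of $A$, and let $V_j=\pi_jA'(\mathbb R[[z]]^p)$, a finite dimensional space. If $q=0$, then $\pi_jy\in V_j$ for all $j$, and $y\in K$ by Krull's theorem.

Suppose $q>0$. Consider the groups of integer vectors

$$\Gamma_j=\pi_jA'(\Lambda^p)\ \subseteq\ \Delta_j=\pi_jA(\Lambda^n).$$

Since $\Gamma_j$ spans $V_j$, the space $V_j$ is rational, and $\Delta_j$ is discrete modulo $V_j$. Hence, $\pi_jK=V_j+\Delta_j$ is closed, and it contains $\pi_jy$. The set

$$\Omega_j=\{\eta\in\Delta_j:\pi_jy-\eta\in V_j\}$$

is therefore a coset of $\Delta_j\cap V_j$. This group has the same rank as its subgroup $\Gamma_j$. Thus, $\Omega_j/\Gamma_j$ is finite and non-empty.

The map $\pi_j$ sends $\Omega_{j+1}/\Gamma_{j+1}$ into $\Omega_j/\Gamma_j$. By König's lemma, there is a compatible sequence of classes. Since $\pi_j\Gamma_{j+1}=\Gamma_j$, we can successively choose representatives, each of which extends the previous one. They define $\eta\in\Lambda^m$ with

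$$\pi_j\eta\in\Delta_j,\qquad \pi_j(y-\eta)\in V_j,\qquad\forall j.$$

Krull's theorem over $\mathbb Z[[z]]$ gives $\eta\in A(\Lambda^n)$. Over $\mathbb R[[z]]$, it gives $y-\eta\in A'(\mathbb R[[z]]^p)$. Hence, $y\in K$. QED

In Lemmas 2.2 through 2.6, we take all $B_t=\{0\}$, so that $N=C^T$.

If $q=0$, call every subspace of $\mathbb R^m$ *admissible*. If $q>0$, reserve this term for the rational subspaces. A *pattern* is a family $(E_t)_{t\in T}$ of admissible subspaces, all but finitely many of which equal $\mathbb R^m$. It is *rigid* if, for every $w\in\mathbb R[[z]]^n$,

$$(Aw)_t\in\operatorname{rec}(C+E_t),\ \forall t\quad\Longrightarrow\quad (Aw)_t\in E_t,\ \forall t.$$

The pattern with all $E_t=\mathbb R^m$ is rigid. Note that $\operatorname{rec}(C+E)$ contains $E$ and increases with $E$.

**Lemma 2.2** *There exist admissible subspaces $G_t$ and an integer $D\ge 0$ such that:*

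*(i) every rigid pattern satisfies $E_t\supseteq G_t$ for all $t$ and, for each $j$, some rigid pattern satisfies $E_t=G_t$ for $|t|\le j$;*

*(ii) $G_s\subseteq G_t$ whenever $s\le t$;*

*(iii) for each $t$, there exists $s\le t$ with $|s|=\min(|t|,D)$ and $G_s=G_t$.*

**Proof** (i) If $(E_t)$ and $(E'_t)$ are rigid, then so is $(E_t\cap E'_t)$, by monotonicity of the recession cones. By finite dimensionality, there is a smallest subspace $G_t$ occurring at position $t$ in a rigid pattern. Intersecting finitely many patterns gives the second assertion.

(ii) Let $(E_t)$ be rigid and $k\in T$. We claim that $(E_{t+k})_{t\in T}$ is rigid. Suppose $(Aw)_t\in\operatorname{rec}(C+E_{t+k})$ for all $t$. The term $(Az^kw)_t$ equals $(Aw)_{t-k}$ for $t\ge k$, and is zero otherwise. It thus lies in $\operatorname{rec}(C+E_t)$ for all $t$, and hence in $E_t$. This proves the claim. Choosing the pattern with $E_{s+k}=G_{s+k}$, we obtain $G_s\subseteq G_{s+k}$.

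(iii) By Dickson's lemma, we may choose $D$ so that $|s|\le D$ for all minimal elements $s$ of the sets $\{t:\dim G_t\ge r\}$, $r=0,\dots,m$. Given $t$, take $r=\dim G_t$ and a minimal element $s\le t$. Then $G_s=G_t$ by (ii). This equality persists as $s$ is increased toward $t$ until $|s|=\min(|t|,D)$. QED

Let $Q_t$ be the orthogonal projection of $\mathbb R^m$ onto $G_t^\perp$, and let

$$G=\{y\in Y:y_t\in G_t,\ \forall t\},\qquad W=\{w\in\Lambda^n:Aw\in G\}.$$

By (ii), $G$ is an $\mathbb R[[z]]$-module, so that $W$ is a $\Lambda$-module. We next show that feasible outputs are bounded modulo $G$.

**Lemma 2.3** *For each $j$, there exists $h\ge j$ with the following property. For every $\mu>0$, the vectors $Q_t(Ax)_t$, $|t|\le j$, are bounded over all pairs $(x,b)$ with $Ax+b\in N$ and $\|\pi_hb\|\le\mu$.*

**Proof** Choose a rigid pattern with $E_t=G_t$ for $|t|\le j$. Choose $h\ge j$ with $E_t=\mathbb R^m$ for $|t|>h$. Let $Q'_t$ be the orthogonal projection onto $E_t^\perp$. The linear map $L(w)=(Q'_t(Aw)_t)_{|t|\le h}$, defined on $\mathbb R[[z]]^n$, has finite dimensional range.

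Suppose there are pairs $(x^i,b^i)$ as in the statement with $\|L(x^i)\|\to\infty$. Passing to a subsequence, $L(x^i)/\|L(x^i)\|$ converges to a unit vector of the form $L(w)$. Now

$$Q'_t(Ax^i)_t+b^i_t\in C+E_t,$$

and this set is closed and convex by (A1). By Theorem 8.2 of [13], $Q'_t(Aw)_t\in\operatorname{rec}(C+E_t)$ for $|t|\le h$. Hence, $(Aw)_t\in\operatorname{rec}(C+E_t)$ for all $t$. Rigidity gives $L(w)=0$, a contradiction. QED

**Lemma 2.4** *(i) $K+G$ is closed in $Y$.*

*(ii) There exists $J\ge D$ such that, whenever $w\in\Lambda^n$ satisfies $(Aw)_t\in G_t$ for $|t|\le J$, there is $w'\in W$ with $\pi_Dw'=\pi_Dw$.*

**Proof** (i) For $|s|\le D$, choose a basis of $G_s$, consisting of integer vectors if $q>0$. By Lemma 2.2(iii), the finitely many elements $z^sg$, with $g$ in the basis of $G_s$, generate $G$ over $\mathbb R[[z]]$. Append them to $A$ as columns acting on new real variables. The resulting operator has range $K+G$, and Lemma 2.1 applies.

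(ii) Let $M=\Lambda^m/(G\cap\Lambda^m)$, and let $M'$ be the image of $A(\Lambda^n)$ in $M$. Put $J=D+c$, with $c$ from the Artin–Rees lemma. Since $\pi_JAw\in G\cap\Lambda^m$, the class of $Aw$ belongs to

$$M'\cap\mathfrak p^{J+1}M\subseteq\mathfrak p^{D+1}M'.$$

Thus, $Aw-Aw''\in G$ for some $w''\in\mathfrak p^{D+1}\Lambda^n$. Take $w'=w-w''$. QED

The next two lemmas show that errors in the directions $G_t$ can be removed, first over the horizon $D$, and then at all times.

**Lemma 2.5** *Let $I\subseteq\{s:|s|\le D\}$, and let $y_s\in C+G_s$ for $s\in I$. Then there exists $w\in W$ such that $y_s+(Aw)_s\in C$ for all $s\in I$.*

**Proof** We first construct $w^1,\dots,w^r\in W$. Writing

$$E^0_s=\{0\},\qquad E^i_s=\operatorname{span}\{(Aw^1)_s,\dots,(Aw^i)_s\},$$

we require that

$$(Aw^i)_s\in\operatorname{rec}(C+E^{i-1}_s)\quad\text{and}\quad E^r_s=G_s,\qquad |s|\le D,\ \ 1\le i\le r.\tag{2}$$

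Suppose $w^1,\dots,w^i$ have been chosen, where $i\ge0$. Each $E^i_s$ is an admissible subspace of $G_s$. If equality holds for all $|s|\le D$, we stop.

Otherwise, take a rigid pattern $(E_t)$ with $E_t=G_t$ for $|t|\le J$. Let $E'_t=E^i_t$ for $|t|\le D$, and $E'_t=E_t$ elsewhere. By Lemma 2.2(i), the pattern $(E'_t)$ is not rigid. Hence, there exists $w$ with

$$(Aw)_t\in\operatorname{rec}(C+E'_t),\ \forall t,\qquad\text{and}\qquad (Aw)_s\notin E'_s\ \text{ for some } s.$$

If $q>0$, the first condition involves finitely many coordinates of $w$, and defines a rational cone in them by (A2). At least one of its integer generators satisfies the second condition. So in either case, we may take $w\in\Lambda^n$.

Since $E'_t\subseteq E_t$, rigidity of $(E_t)$ gives $(Aw)_t\in E_t$ for all $t$. It follows that $|s|\le D$, and that $(Aw)_t\in G_t$ for $|t|\le J$. By Lemma 2.4(ii), there is $w^{i+1}\in W$ with $\pi_Dw^{i+1}=\pi_Dw$. By causality, $\pi_DAw^{i+1}=\pi_DAw$. Therefore, $w^{i+1}$ satisfies the first part of (2), and $\sum_{|s|\le D}\dim E^i_s$ strictly increases. The construction must stop, which proves (2).

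Now suppose $y_s\in C+E^i_s$ for all $s\in I$, where $i\ge 1$. For each $s\in I$, there is a real $\alpha_s$ such that

$$y_s+\alpha_s(Aw^i)_s\in C+E^{i-1}_s.$$

By (2), this remains true when $\alpha_s$ is increased. Hence, one positive integer $\alpha$ works for all $s\in I$. Replace each $y_s$ by $y_s+\alpha(Aw^i)_s$. Doing this for $i=r,r-1,\dots,1$ moves every $y_s$ into $C$. The required $w$ is the resulting integer combination of the $w^i$. QED

**Lemma 2.6** *Suppose $x\in X$ and $b\in Y$ satisfy $(Ax+b)_t\in C+G_t$ for all $t$. Then there exists $x'\in X$ with $Ax'+b\in N$. If $Ax+b\in N_D$, then we can also arrange that $x'_0=x_0$.*

**Proof** List the elements of $T$ in order of non-decreasing $|t|$, and treat them one at a time. At each step, we add an element of $W$ to $x$. The current output $y=Ax+b$ therefore always satisfies $y_t\in C+G_t$ for all $t$. We also maintain $y_u\in C$ for every $u$ already treated.

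Let $t$ be next on the list. By Lemma 2.2(iii), write $t=s+k$, where $|s|=\min(|t|,D)$ and $G_s=G_t$. Let

$$I=\{s\}\cup\{s'\in T: s'+k\text{ has already been treated}\}.$$

Every $s'\in I$ has $|s'|\le|t|-|k|\le D$. Moreover, $y_{s'+k}\in C+G_{s'}$. For $s'=s$, this holds because $G_s=G_t$. For the other $s'$, it holds because $y_{s'+k}\in C$.

By Lemma 2.5, there is $w\in W$ such that $y_{s'+k}+(Aw)_{s'}\in C$ for all $s'\in I$. Add $z^kw$ to $x$. The new output lies in $C$ at $t$ and at every treated $u\ge k$. At the remaining treated times, it is unchanged. This completes the step.

The delay satisfies $|k|\ge|t|-D$. Consequently, each coordinate of $x$ is changed only finitely often, and the iterates converge to some $x'\in X$. Each constraint involves finitely many coordinates, so that $Ax'+b\in N$.

If $Ax+b\in N_D$ initially, we omit the steps with $|t|\le D$. All other steps have $k\ne0$, and do not change $x_0$. QED

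We now return to arbitrary compact sets $B_t$, and state our first main result.

**Theorem 2.7** *Suppose (A1) and (A2) hold. Then $K+N$ and each $K+N_j$ are closed in $Y$, and*

$$K+N=\cap_j(K+N_j).$$

**Proof** Assume first that all $B_t=\{0\}$. Suppose $b^i\to b$, where $Ax^i+b^i\in N$ and $x^i\in X$. Define $u^i\in Y$ by $u^i_t=Q_t(Ax^i)_t$. By Lemma 2.3, each coordinate of $u^i$ is bounded in $i$. Passing to a diagonal subsequence, we may assume that $u^i\to u$.

We have

$$u^i\in K+G,\qquad u^i_t+b^i_t\in C+G_t.$$

These sets are closed, by Lemma 2.4(i) and (A1), respectively. Hence, $u-Ax\in G$ for some $x\in X$, and $u_t+b_t\in C+G_t$ for all $t$. Thus, $(Ax+b)_t\in C+G_t$ for all $t$. By Lemma 2.6, $b\in K+N$.

For general $B_t$, the set $K+N$ is the sum of the closed set $K+C^T$ and the compact set $\prod_tB_t$. It is therefore closed.

Next, $N_j=N+\ker\pi_j$. The set $K+\ker\pi_j$ is the range of the operator obtained by appending to $A$ the blocks $z^kI_m$, $|k|=j+1$, acting on new real variables. By what we have just proved, $K+N_j$ is closed.

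Finally, let $b\in\cap_j(K+N_j)$. For each $j$, there is $b^j\in K+N$ with $\pi_jb^j=\pi_jb$. Then $b^j\to b$, so that $b\in K+N$. The opposite inclusion is clear. QED

Projections commute with the intersection as well.

**Corollary 2.8** *Suppose (A1) and (A2) hold.*

*(i) If every $F_j$ is non-empty, then so is $F$.*

*(ii) $\pi_i(F)=\cap_j\pi_i(F_j)$, for every $i$.*

*(iii) Let $P:X\to(\mathbb R^l)^T$ be causal and time-invariant, with integer matrices if $q>0$. Then each $\pi_jP(F_j)$ is closed. If $x^i\in F_{j_i}$, $j_i\to\infty$ and $Px^i\to\eta$, then $\eta\in P(F)$. In particular,*

$$P(F)=\cap_jP(F_j).$$

**Proof** (i) This is (1) applied to $b=0$.

(ii) Let $\bar x\in\cap_j\pi_i(F_j)$. The elements $x\in X$ with $\pi_ix=\bar x$ are exactly those of the form $\bar x+\sum_{|k|=i+1}z^ku^k$, with $u^k\in X$. Apply (i) to the unknowns $u^k$, the operator with blocks $z^kA$, and the sets $B_t-(A\bar x)_t$. This gives $\bar x\in\pi_i(F)$.

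(iii) Form $\tilde K$, $\tilde N_j$ and $\tilde N$ from the operator $x\mapsto(Ax,Px)$ and the sets $C\times\{0\}$ and $B_t\times\{0\}$. Theorem 2.7 applies to these data. We have $(0,-\eta)\in\tilde K+\tilde N_j$ if and only if $\pi_j\eta\in\pi_jP(F_j)$, which proves the first assertion.

For the second, choose $b^i$ with $\pi_{j_i}b^i=0$ and $Ax^i+b^i\in N$. The points $(b^i,-Px^i)$ lie in $\tilde K+\tilde N$ and converge to $(0,-\eta)$. Hence, $\eta\in P(F)$. QED

Our second main result is a converse.

**Theorem 2.9** *For a non-empty closed convex set $C\subseteq\mathbb R^m$, the following are equivalent:*

*(i) $C$ has no asymptotes;*

*(ii) for all causal, time-invariant operators $A$ and $A'$ acting on real variables, and all non-empty compact sets $B_t$ and $B'_t$, the system*

$$(Ax)_t\in C+B_t,\qquad (A'x)_t\in B'_t,\qquad\forall t,$$

*is solvable whenever all its truncations are.*

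*If (i) fails, then (ii) already fails with $d=1$ and a memory of one period.*

**Proof** Corollary 2.8(i), applied to $C\times\{0\}$, shows that (i) implies (ii).

Conversely, suppose $y^*$ lies in the closure of $C+E$, but not in $C+E$. Translations can be absorbed in the $B_t$, so we may assume $0\in C$. Take unknowns $s_t\in\mathbb R^m$ and $e_t\in E$, put $s_{-1}=0$, and impose

$$s_t-s_{t-1}+e_t\in C,\qquad \|s_t-s_{t-1}\|\le\mu_t,\qquad \|s_t-y^*\|\le2^{-t},\tag{3}$$

where $\mu_0=\|y^*\|+1$, and $\mu_t=0$ for $t>0$. The truncation at $j$ is solved by taking all $s_t$ equal to a point of $C+E$ within $2^{-j}$ of $y^*$, with a suitable $e_0$ and all other $e_t=0$. A solution of the whole system would give $y^*=s_0\in C+E$, which is false. QED

The remaining hypotheses cannot be dropped either.

**Example 2.10** In each case below, $d=1$, every truncation is solvable, and the whole system is not.

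(i) *Time invariance.* At time $t$, impose $x_0\ge t$. The same difficulty arises from $x_t=x_{t-1}$ and $x_t\ge t$ if the initial state $x_{-1}$ is left free.

(ii) *Rationality at infinity.* In (3), take $m=1$ and $y^*=1/2$. Replace the first constraint by $s_t-s_{t-1}=u_t+\sqrt2\,v_t$, with integer unknowns $u_t$ and $v_t$. This requires $(s_t-s_{t-1},u_t,v_t)$ to lie in an irrational plane. The set $\mathbb Z+\sqrt2\,\mathbb Z$ is dense, but it omits $1/2$.

(iii) *A common denominator.* Let $2=\ell_0<\ell_1<\cdots$ be the primes. For integer unknowns $x_t$ and $u_t$, impose

$$x_0/2-u_0=1/2,\qquad \sum_{k=0}^t x_{t-k}/\ell_k-u_t=0,\quad t\ge1.$$

The truncation at $j$ has a solution with $x_0=\ell_1\cdots\ell_j$ and $x_t=0$ for $t>0$. The whole system forces $x_0$ to be odd and divisible by every odd prime.

(iv) *Unrestricted growth.* Impose $x_0=1$ and $x_t=2x_{t-1}$ for $t\ge1$, and allow only $x\in\ell^2$.

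For real linear inequalities in one time variable, discounting removes the last obstruction. For $\rho>0$, let $H_\rho$ denote the Hilbert space of sequences, of the appropriate dimension, for which $\|y\|_\rho^2=\sum_t\rho^{2t}\|y_t\|^2$ is finite.

**Theorem 2.11** *Suppose $d=1$, $q=0$, $C=\mathbb R^m_+$ and all $B_t=\{0\}$. Suppose also that $\|A_t\|$ grows at most exponentially. Then, for every sufficiently small $\rho>0$, there exists $\kappa$ with the following property. If $b\in H_\rho$ and all truncations of $Ax+b\ge0$ are solvable, then the whole system has a solution with $\|x\|_\rho\le\kappa\|b\|_\rho$. In particular,*

$$A(H_\rho)+(N\cap H_\rho)=\cap_j\big(A(H_\rho)+(N_j\cap H_\rho)\big).$$

**Proof** Let $h$ be given by Lemma 2.3 for $j=J$. We claim that there exists $\gamma$ such that, for any $b\in Y$, a solvable system $Ax+b\ge0$ has a solution with

$$\|x_0\|\le\gamma\|\pi_hb\|.\tag{4}$$

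Let $x$ be any solution. Since $C$ is a cone, Lemma 2.3 and scaling bound the vectors $Q_t(Ax)_t$, $t\le J$, by a constant times $\|\pi_hb\|$. Consider the finite system

$$Q_t(Ax')_t=Q_t(Ax)_t,\quad t\le J,\qquad\qquad (Ax')_t\ge-b_t,\quad t\le D.$$

It is solvable, and its matrix is independent of $x$ and $b$. By Hoffman's theorem [9], it has a solution whose norm is at most a fixed multiple of the norm of its right side. Thus, we may choose $x'$ with $\|x'_0\|\le\gamma\|\pi_hb\|$.

By Lemma 2.4(ii), there is $w\in W$ with $\pi_D(x+w)=\pi_Dx'$. Then $A(x+w)+b$ belongs to $N_D$, and its $t$-th term belongs to $C+G_t$ for all $t$. Lemma 2.6 gives a solution with initial term $x'_0$. This proves (4).

Now let $b$ be as in the statement. By Theorem 2.7, the system is solvable. If $x_0,\dots,x_{t-1}$ begin a solution, then their continuations are exactly the solutions of the system with data

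$$b'_s=b_{t+s}+\sum_{r<t}A_{t+s-r}x_r,\qquad s\ge0.$$

Applying (4) successively, we obtain a solution for which

$$\|x_t\|\le\gamma\sum_{s=0}^h\|b_{t+s}\|+\sum_{k=1}^ta_k\|x_{t-k}\|,\qquad a_k=\gamma\sum_{s=0}^h\|A_{k+s}\|.$$

For all sufficiently small $\rho$, the operator $A$ is bounded on $H_\rho$, and $\sum_{k\ge1}a_k\rho^k\le1/2$. Young's convolution inequality then gives

$$\|\pi_jx\|_\rho\le\gamma\Big(\sum_{s=0}^h\rho^{-s}\Big)\|b\|_\rho+\tfrac12\|\pi_jx\|_\rho,\qquad\forall j.$$

Letting $j\to\infty$ proves the estimate, and the stated identity follows. QED

## 3 An Application

We now consider the kind of optimization problem which motivated [15]. Let $P$ be as in Corollary 2.8(iii), and let $r\in(\mathbb R^l)^T$ be a target. Let the $R_t$ be arbitrary symmetric, positive definite $l\times l$ matrices. Denote by $H$ the Hilbert space of sequences $\xi$ for which

$$\|\xi\|_R^2=\sum_t\langle\xi_t,R_t\xi_t\rangle<\infty.$$

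The tracking problem $(\mathcal L)$ and its finite dimensional truncations $(\mathcal L_j)$ are

$$v=\inf_{x\in F}\|Px-r\|_R^2,\qquad\qquad v_j=\inf_{x\in F_j}\|\pi_j(Px-r)\|_R^2,$$

with values in $[0,\infty]$.

The objective is only positive semi-definite in $x$, so it need not bound the decisions. For example, let the $S_t$ be positive semi-definite matrices with a common kernel, assumed rational if $q>0$. Then $\sum_t\langle x_t-\bar x_t,S_t(x_t-\bar x_t)\rangle$ has the above form, where $P$ applies one fixed surjective matrix with that kernel at each time.

**Theorem 3.1** *Suppose (A1) and (A2) hold, and $P$ is causal and time-invariant, with integer matrices if $q>0$. Then $v_j\uparrow v$. If $v<\infty$, then:*

*(i) $(\mathcal L)$ and each $(\mathcal L_j)$ have optimal solutions;*

*(ii) if $x^j$ is any optimal solution of $(\mathcal L_j)$, then the errors $\xi^j=\pi_j(Px^j-r)$ form a relatively compact sequence in $H$, and each cluster point equals $Px^*-r$ for an optimal solution $x^*$ of $(\mathcal L)$;*

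*(iii) if $q=0$ and the $B_t$ are convex, then $\xi^j$ converges in $H$ to the unique minimum norm element of $(P(F)-r)\cap H$.*

**Proof** The $v_j$ are non-decreasing and at most $v$. Let $\bar v$ be their limit. If $\bar v=\infty$, there is nothing to prove, so suppose $\bar v<\infty$.

Each $\pi_jP(F_j)$ is non-empty, finite dimensional and closed, by Corollary 2.8(iii). Hence, $(\mathcal L_j)$ has an optimal solution $x^j$, and $\|\xi^j\|_R^2=v_j\le\bar v$.

Any subsequence of $\{\xi^j\}$ has a further subsequence which converges weakly to some $\xi\in H$. Along it, $Px^j\to\xi+r$ coordinatewise. By Corollary 2.8(iii), $\xi=Px^*-r$ for some $x^*\in F$. Therefore,

$$v\le\|\xi\|_R^2\le\bar v\le v.$$

Thus, $\bar v=v$ and $x^*$ is optimal. Since the norms converge to $\|\xi\|_R$, the subsequence converges in norm. This proves (i) and (ii).

In case (iii), $P(F)$ is convex, so the minimum norm element is unique. It is then the only cluster point of $\{\xi^j\}$. QED

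**Remark 3.2** Convergence of the values, and part (i), also hold for objectives $\sum_t\varphi_t((Px)_t)$, where each $\varphi_t:\mathbb R^l\to[0,\infty]$ has compact sublevel sets. In the proof, replace weak compactness by a diagonal argument, and use lower semicontinuity of the $\varphi_t$ with Fatou's lemma. This covers, for example, discounted linear costs which are non-negative in each period.

Our last consequence concerns a set $C\subseteq\mathbb R^n\times\mathbb R^n$ of permitted transitions. A *run* is a sequence of states in $\mathbb R^p\times\mathbb Z^q$ whose consecutive pairs lie in $C$. When $C$ is a polyhedron, this is a single-path linear constraint loop. The distinction between states with arbitrarily long runs and states with an infinite run is the subject of section 6.5 of [4]. The two differ for a union of two polyhedra, since a program can guess an integer once and then count it down.

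**Corollary 3.3** *Suppose $C$ is closed and convex, has no asymptotes, and is rational at infinity if $q>0$. If there are runs of every finite length from a state $s$, then there is an infinite run from $s$. In particular, this holds for linear constraint loops with rational coefficients over the integers.*

**Proof** Take $d=1$ and $(Ax)_t=(x_{t-1},x_t)$, where $x_{-1}=0$. Let $B_0=\{(-s,0)\}$, and $B_t=\{0\}$ for $t>0$. Then $x\in F_j$ exactly when $s,x_0,\dots,x_j$ is a run. Apply Corollary 2.8(i) and Theorem 1.1. QED

Thus, if such a loop has no infinite run, the length of the longest run from each state is finite. It is a ranking function with values in $\mathbb N$, even when states have infinitely many successors.

Termination of rational linear constraint loops from all states has recently been shown to be decidable over the reals [17] and undecidable over the integers [18]. Corollary 3.3 gives an upper bound in the integer case. Existence of a run of a given length is an integer linear feasibility problem. Hence, termination from a given state is recursively enumerable, and termination from all states belongs to $\Pi^0_2$.

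**Remark 3.4** Corollary 3.3 fails if the states are required to be rational. Consider the loop

$$\sigma'=0,\qquad u'=v+\sigma,\qquad u-v\le v'\le u-v+\sigma,\qquad v'\ge0,$$

started at $(\sigma,u,v)=(1,0,0)$. The first step leads to $(0,1,\theta)$, for any $\theta\in[0,1]$. Thereafter, $(u,v)$ is replaced by $(v,u-v)$. The run continues forever only for $\theta=(\sqrt5-1)/2$, while rational approximations to this number give runs of every finite length.

Theorem 3.1 concerns convergence of the tracking errors, and makes no assertion about convergence of the decisions $x^j$ themselves. We also leave open whether Theorem 2.11 has an analogue for $d\ge2$.
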